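# Regular codings of mixed fractional factorial designs: uniqueness, number and recognition

Claude

*Autonomous unpublished manuscript*

**Abstract.** When qualitative factors are coded by roots of unity, the regularity of a fraction depends on which level receives which root. We study all the codings that make a given fraction regular, for fractions without replicates in which every level occurs. The resulting regular form is unique up to monomial recoding if no number of levels is divisible by 8 or by the square of an odd prime. For every other number of levels, uniqueness fails for some orthogonal arrays of any prescribed strength. A fraction with $N$ runs has at most $N$ inequivalent regular forms, and the exponent of $N$ cannot be lowered. All these forms can be found from the list of runs in deterministic polynomial time, with no bound on the numbers of levels.

## 1 Introduction

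Regular fractions are usually presented through their defining equations. Pistone and Rogantin (2008) defined them for arbitrary mixed levels, by coding an $n$-level factor with the $n$-th roots of unity. They showed that these are exactly the fractions on which any two monomials are orthogonal or totally aliased.

For a qualitative factor, the assignment of roots to levels is arbitrary, and a change of assignment can destroy regularity. Here we ask a different question: *can the same array be regular in two essentially different ways?* In other words, is the defining subgroup a property of the array or of the labels? The generalized word length pattern of Xu and Wu (2001) cannot decide this, since it does not depend on the coding; see also Beder and Willenbring (2009).

The closest earlier results concern fields. Ball and Dixon (2022) proved that linear codes which are equivalent under arbitrary symbol permutations are semilinearly equivalent. This answers our question for symmetric designs with a prime number of levels. In that same case, Rapallo and Rogantin (2017) gave methods to look for a regular coding, using Gröbner bases or a search through level permutations. Abdukhalikov and Ho (2026) test whether a code whose additive structure is already given can be made linear. Grömping and Bailey (2016) proposed wider notions of regularity which involve no coding.

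Our methods owe much to the theory of circulant digraphs. Ádám (1967) conjectured that isomorphic circulant digraphs of order $n$ always differ by a multiplier. Elspas and Turner (1970) gave a counterexample, and Muzychuk (1995, 1997) completed the determination of the orders for which the conjecture holds. These orders turn out to be the numbers of levels for which we obtain uniqueness. Muzychuk (1999) bounded the number of inequivalent circulant representations. Evdokimov and Ponomarenko (2004) found them in polynomial time by first passing to a solvable group of automorphisms, and we follow this strategy. Those theorems concern a cyclic group of translations, whereas the group of a regular fraction has unbounded rank.

Sections 2 and 3 set up the problem. Throughout, fractions have no replicates and every level occurs. Section 4 determines the numbers of levels for which the regular form is always unique (Proposition 3). Section 5 bounds the number of inequivalent forms by the number of runs (Proposition 5). Section 6 shows how to decide whether a regular coding exists, and to list the forms, in polynomial time (Proposition 8). Section 7 contains examples, and the Appendix states the facts that we quote. Codings by non-cyclic groups, such as $\mathrm{GF}(p^s)$, are not treated.

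## 2 Codings and regular forms

We use the following notation.

- $A_1,\dots,A_m$ are the level sets of the factors, and $n_j=\#A_j\ge1$.
- $\mathcal F\subseteq A_1\times\dots\times A_m$ is a fraction with $N$ runs. As every level occurs, $n_j\le N$.
- $L=\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_m}$. We identify $x\in\mathbb Z_n$ with the root $\exp(2\pi \mathrm i x/n)$ and mostly write additively.
- $X_j$ is the $j$-th complex coordinate, and $X^\alpha=X_1^{\alpha_1}\cdots X_m^{\alpha_m}$ for $\alpha\in L$.

A coded fraction is *regular* if it is defined by equations $X^\alpha=e(\alpha)$, $\alpha\in\mathcal L$, where $\mathcal L$ is a subgroup of $L$ and $e$ is a character of $\mathcal L$. By character duality, this means that it is a coset of a subgroup $H$ of $L$, and that $\mathcal L$ is the annihilator of $H$.

The elements of $\mathcal L$ are the *words*. The *length* of a vector is its number of non-zero entries. A regular fraction has strength $t$ if and only if it has no non-zero word of length at most $t$ (Pistone and Rogantin, 2008, Propositions 4 and 5).

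**Definition 1.**

1. Two fractions are *isomorphic* if bijections between corresponding level sets carry one onto the other.
2. A *coding* is a tuple $c=(c_j)$ of bijections $c_j:A_j\to\mathbb Z_{n_j}$. If $c(\mathcal F)$ is regular, then $c$ is a *regular coding* and $c(\mathcal F)$ is a *regular form* of $\mathcal F$.
3. Two coded fractions are *equivalent* if one is carried onto the other by a *monomial map* $x_j\mapsto u_jx_j+a_j$, with $u_j$ a unit of $\mathbb Z_{n_j}$. In complex notation, $X_j$ is replaced by a constant multiple of $X_j^{u_j}$.
4. $\nu(\mathcal F)$ is the number of equivalence classes of regular forms of $\mathcal F$.

Factors are not permuted unless we say so. Every class of regular forms contains a subgroup of $L$. Two subgroups $H,H'$ are equivalent if and only if $H'=uH$ for a vector $u$ of units, the product being taken entrywise. The words are then multiplied by $u^{-1}$.

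## 3 Translation groups

Let $\Gamma$ be the group of all tuples of level permutations that preserve $\mathcal F$. Since every level occurs, $\Gamma$ is also the group of the permutations of the runs that preserve each relation "agreeing in factor $j$".

**Definition 2.** A *translation group* of $\mathcal F$ is a subgroup of $\Gamma$ which is transitive on the runs and induces a cyclic group on each $A_j$.

A translation group is abelian. It is therefore sharply transitive on the runs and has order $N$. The group it induces on $A_j$ is generated by a *full cycle*, that is, a cycle of length $n_j$.

The next statement adapts the criterion of Babai (1977).

**Proposition 1.**

1. Each regular coding $c$ determines a translation group $G_c$, and all translation groups arise in this way.
2. The forms $c(\mathcal F)$ and $c'(\mathcal F)$ are equivalent if and only if $G_c$ and $G_{c'}$ are conjugate in $\Gamma$.

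Hence $\nu(\mathcal F)$ is the number of conjugacy classes of translation groups in $\Gamma$.

*Proof.* (1) If $c(\mathcal F)=x+H$, let $G_c$ consist of the translations by $H$, read through $c$. Conversely, given $G$, choose $c_j$ so that it carries the group induced on $A_j$ to the translations of $\mathbb Z_{n_j}$. Then $cGc^{-1}$ is a group of translations of $L$, and $c(\mathcal F)$ is one of its orbits. So $c$ is regular and $G=G_c$.

(2) If a monomial map $\mu$ carries $c(\mathcal F)$ to $c'(\mathcal F)$, then $c'^{-1}\mu c$ lies in $\Gamma$ and conjugates $G_c$ to $G_{c'}$. Conversely, let $\gamma G_c\gamma^{-1}=G_{c'}$ with $\gamma\in\Gamma$. Then $\mu=c'\gamma c^{-1}$ carries one form to the other. Each component $\mu_j$ normalizes the translations of $\mathbb Z_{n_j}$, so $\mu$ is monomial by Appendix Item 1. ∎

## 4 Uniqueness of the regular form

### 4.1 Separation of the primes

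A subgroup $H$ of $L$ is the product of its Sylow subgroups $H_p$. We regard $H_p$ as a fraction whose numbers of levels are the $p$-parts of the $n_j$. A level permutation need not respect this decomposition, so Item (2) below needs an argument.

**Proposition 2.** Let the fractions $H$ and $H'$ be subgroups of $L$.

1. They are equivalent if and only if $H_p$ and $H'_p$ are equivalent for every prime $p$.
2. They are isomorphic if and only if $H_p$ and $H'_p$ are isomorphic for every prime $p$.

*Proof.* Item (1) and the "if" part of Item (2) follow from the Chinese remainder theorem.

For the remaining part, view a fraction as a set carrying the $m$ relations "agreeing in factor $j$". Isomorphisms of these structures are the isomorphisms of Definition 1. Let $Y$ be any finite set with $m$ binary relations. The relation-preserving maps $Y\to H$ form a subgroup $\mathrm{Hom}(Y,H)$ of $H^Y$, and
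$$\mathrm{Hom}(Y,H)=\prod_p\mathrm{Hom}(Y,H_p).$$
The factor indexed by $p$ is a $p$-group, so its order is the $p$-part of $\#\mathrm{Hom}(Y,H)$. If $H$ and $H'$ are isomorphic, it follows that $\#\mathrm{Hom}(Y,H_p)=\#\mathrm{Hom}(Y,H'_p)$ for all $Y$. Lovász's theorem, Appendix Item 3, gives the conclusion. ∎

### 4.2 The numbers of levels that force uniqueness

A set of factors is *basic* if each of its level combinations occurs exactly once in the fraction.

**Proposition 3.**

1. If no $n_j$ is divisible by 8 or by the square of an odd prime, then $\nu(\mathcal F)\le1$.
2. If all factors have the same number of levels, $\mathcal F$ has strength 2, and there is a basic set of factors, then $\nu(\mathcal F)\le1$.
3. Let $n$ be divisible by 8 or by the square of an odd prime, and let $t\ge2$. There are two regular fractions of strength $t$, with $n$ levels for every factor, which are isomorphic but not equivalent. They remain inequivalent under every permutation of the factors.

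*Proof.* (1) By Proposition 2, we may assume that $N$ is a power of a prime $p$, and that every $n_j$ divides $p$ if $p$ is odd and divides 4 if $p=2$.

Let $G$ and $G'$ be translation groups. After conjugating $G'$, both lie in one Sylow $p$-subgroup $P$ of $\Gamma$. The group induced by $P$ on $A_j$ has order at most $p$, or else $n_j=4$ and it lies in a dihedral group of order 8. In both cases it has at most one cyclic subgroup of order $n_j$.

Thus $G$ and $G'$ induce the same cyclic group on every $A_j$. The group they generate is abelian and transitive, so it has order $N$. Hence $G=G'$, and Proposition 1 applies.

(2) Let the subgroups $H,H'$ be two regular forms, with basic factors $1,\dots,r$. The hypotheses pass to the Sylow subgroups, so we may assume that there are $p^k$ levels. Then $H$ is given by equations
$$x_j=\sum_{i\le r}a_{ij}x_i,\qquad j>r,$$
and $H'$ by similar equations with coefficients $a'_{ij}$. For each $j$, at least two of the $a_{ij}$ are units. Otherwise, multiplying the equation by $p^{k-1}$ would give a non-zero word of length at most 2.

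Let $(\psi_j)$ be an isomorphism from $H$ to $H'$. After a translation of $H'$, all $\psi_j$ fix 0. We argue as in Lemma 2 of Ball and Dixon (2022). The identity $\psi_j(\sum_i a_{ij}x_i)=\sum_i a'_{ij}\psi_i(x_i)$ gives
$$\psi_j(a_{ij}x)=a'_{ij}\psi_i(x),\qquad \psi_j\Big(\sum_i a_{ij}x_i\Big)=\sum_i\psi_j(a_{ij}x_i).$$
Since two coefficients are units, $\psi_j$ is additive for $j>r$. So $\psi_j(x)=u_jx$ with $u_j$ a unit.

Fix $i\le r$ and put $w=(u_ja_{ij})_{j>r}$ and $w'=(a'_{ij})_{j>r}$. Then $xw=\psi_i(x)w'$ for all $x$, so $w$ and $w'$ generate the same cyclic group. By Appendix Item 2, $w=u_iw'$ for a unit $u_i$. Therefore $u_jx_j=\sum_i a'_{ij}u_ix_i$ on $H$, and $uH=H'$.

(3) It is enough to treat $n=q=p^k$ with $k\ge2$ and $q\ne4$. Indeed, a general $n$ has such a $p$-part $q$. We then take the direct product of both fractions with the full factorial on $n/q$ levels and use Proposition 2.

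*The level permutation.* Put $\varepsilon=1+p^{k-2}$, which is a unit modulo $q$ because $q\neq4$. Define
$$\psi(x)=x+p^{k-2}(x-x^p)=\varepsilon x-p^{k-2}x^p,\qquad x\in\mathbb Z_q. \tag{1}$$
By Fermat's theorem, $\psi(x)\equiv x \pmod{q/p}$. If $\psi(x)=\psi(y)$, then $x\equiv y\pmod p$, so $x^p\equiv y^p\pmod{p^2}$ and $\varepsilon x=\varepsilon y$. Thus $\psi$ is a permutation.

*The fractions.* Let $d=p(t-1)+1$ and $B=\{0,1\}^d$. Let $R\subseteq\mathbb Z_p^B$ be the space of polynomial functions of degree at most $t-1$. Any point of $B$ can be separated from $t-1$ other points by a product of $t-1$ linear functions. Hence every non-zero vector of $R^\perp$ has length greater than $t$.

Put $s_v=(-1)^{v_1+\dots+v_d}$ for $v\in B$. Then $\sum_v s_vf(v)=0$ for every integer polynomial $f$ of degree less than $d$. In particular $\bar s\in R^\perp$, where the bar denotes reduction modulo $p$. For a unit $\kappa$, define
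$$H(\kappa)=\big\{(x,y)\in\mathbb Z_q^B\times\mathbb Z_q^B:\ \bar x,\bar y\in R,\quad s\cdot x=\kappa p\,y_0,\quad s\cdot y=p\,x_0\big\}.$$
Let $\delta$ be the indicator vector of the point $0\in B$. By duality, the words of $H(\kappa)$ are the pairs $(\xi,\eta)$ with
$$\xi=as-bp\,\delta+\tfrac qp\,h,\qquad \eta=bs-a\kappa p\,\delta+\tfrac qp\,h', \tag{2}$$
where $a,b\in\mathbb Z_q$ and $h,h'\in R^\perp$.

*Strength.* If $pa\ne0$, then $\xi_v\ne0$ for all $v\ne0$, so $\xi$ has length at least $2^d-1>t$. The same holds for $\eta$ if $pb\neq0$. If $pa=pb=0$, both $\xi$ and $\eta$ lie in $\frac qpR^\perp$. So $H(\kappa)$ has strength $t$.

*Isomorphism.* Apply $\psi$ to every $x_v$ and leave $y$ unchanged. This changes neither $\bar x$ nor $px_0$. If $\bar x\in R$, choose an integer polynomial $f$ of degree at most $t-1$ with $x_v\equiv f(v)\pmod p$. Since $f^p$ has degree less than $d$,
$$\sum_v s_vx_v^p\equiv\sum_v s_vf(v)^p=0\pmod{p^2}.$$
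By Equation (1), $s\cdot\psi(x)=\varepsilon\,s\cdot x$. Hence $H(1)$ is carried onto $H(\varepsilon)$.

*Inequivalence.* We show that $\kappa$ modulo $q/p$ is unchanged by monomial maps and by permutations of the factors. By (2), the entries of $\xi$ are either all units or all non-units, and likewise for $\eta$. So the two copies of $B$ are the minimal non-empty sets that occur as the set of unit positions of a word.

Call a word *special* if it has units on one copy and length one on the other. Suppose that $\xi$ consists of units and $\eta$ has length one. Then $pb=0$, so $\eta+a\kappa p\delta$ lies in $\frac qpR^\perp$. It has length at most $2\le t$, so it vanishes. Since $p\xi_0=pa$, we get $\eta=-\kappa p\,\xi_0\,\delta$. In the same way, special words of the other kind satisfy $\xi=-p\,\eta_0\,\delta$. Both kinds exist.

The special words thus single out the pair of factors $x_0,y_0$. On this pair, the non-unit entry of a special word is $-\rho p$ times the unit entry, for a unique $\rho$ modulo $q/p$. The two kinds have $\rho=\kappa$ and $\rho=1$. Multiplying $\xi_0$ and $\eta_0$ by units $\lambda$ and $\mu$ multiplies these two values by $\mu/\lambda$ and $\lambda/\mu$. Their product $\kappa$ is therefore invariant. As $\varepsilon\not\equiv1\pmod{q/p}$, the proof is complete. ∎

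**Corollary 1.** Allow permutations of the factors in both isomorphism and equivalence. The two relations coincide on all regular fractions with $n$-level factors if and only if $n$ is squarefree or twice a squarefree number.

## 5 The number of regular forms

We build translation groups one factor at a time. For use in Section 6, we work inside an arbitrary subgroup $S$ of $\Gamma$, with the following notation.

- $\mathcal F_i$ is the set of distinct projections of the runs on the first $i$ factors, and $N_i=\#\mathcal F_i$. In particular $N_0=1$.
- $S_i$ is the group induced by $S$ on these factors. Its elements are pairs $(g,z)$, with $g\in S_{i-1}$ and $z$ a permutation of $A_i$.
- $K=\{z:(1,z)\in S_i\}$.
- $\mathcal T_i$ is the set of translation groups of $\mathcal F_i$ contained in $S_i$.
- $Q$ is the set of connected components of the bipartite graph with parts $\mathcal F_{i-1}$ and $A_i$ and with edge set $\mathcal F_i$.

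Every component meets both parts. So for $(g,z)\in S_i$, both $g$ and $z$ induce permutations of $Q$, and these are equal: $g^Q=z^Q$. In particular $K$ acts trivially on $Q$.

Fix $T\in\mathcal T_{i-1}$. An *extension* of $T$ is a member of $\mathcal T_i$ that projects onto $T$. If an extension exists, $T^Q$ is cyclic, being a quotient of the group induced on $A_i$. Assume that $T^Q$ is cyclic, and fix $g\in T$ such that $g^Q$ generates it. The set $Y=\{z:(g,z)\in S_i\}$ is a coset of $K$. For a full cycle $z\in Y$, put
$$G(z)=\{(g',z')\in T\times\langle z\rangle:\ g'^Q=z'^Q\}.$$
Call $z$ *good* if $G(z)$ is an extension of $T$.

**Proposition 4.**

1. Every extension of $T$ equals $G(z)$ for some good $z$.
2. The good cycles form at most $N_i/N_{i-1}$ classes under conjugation by $K$. Cycles in the same class give extensions which are conjugate in $S_i$.

*Proof.* (1) Let $G$ be an extension and let $Z$ be the cyclic group it induces on $A_i$. The subgroup $Z_0=\{z:(1,z)\in G\}$ has order $\#G/\#T=N_i/N_{i-1}$.

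Since $G$ and $T$ are sharply transitive, two levels have a common neighbour in the graph exactly when they lie in one $Z_0$-orbit. So $Q$ corresponds to the set of $Z_0$-orbits, and $Z_0$ is the kernel of the action of $Z$ on $Q$.

We have $Z^Q=T^Q$. By Appendix Item 2, $Z$ has a generator $z$ with $z^Q=g^Q$. The group $\{(g',z')\in T\times Z: g'^Q=z'^Q\}$ contains $G$ and has order $\#T\cdot\#Z_0=N_i$, so it equals $G$. Hence $z\in Y$ and $G=G(z)$.

(2) For $k\in K$, conjugation by $(1,k)$ carries $G(z)$ to $G(kzk^{-1})$. So the good cycles form a union of $K$-classes, and the second assertion holds.

Let $z$ be good. An element of $K$ commuting with $z$ is a power of $z$ and acts trivially on $Q$. By the proof of (1), there are at most $N_i/N_{i-1}$ such elements. The $K$-class of $z$ therefore has at least $\#K\cdot N_{i-1}/N_i$ members. All the classes lie in $Y$, which has $\#K$ members. ∎

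**Proposition 5.**

1. Every fraction satisfies $\nu(\mathcal F)\le N$.
2. For every $k\ge1$ there is a fraction with $N=2^{2k^2}$ and $\nu(\mathcal F)\ge2^{2(k-1)^2}$. So no bound $O(N^\theta)$ with $\theta<1$ holds uniformly in the numbers of levels.

*Proof.* (1) Choose representatives of the $S_{i-1}$-classes in $\mathcal T_{i-1}$. Since $S_i$ projects onto $S_{i-1}$, each member of $\mathcal T_i$ is conjugate to an extension of one of them. By Proposition 4 and induction, $\mathcal T_i$ has at most $N_i$ classes. Take $S=\Gamma$ and $i=m$, and apply Proposition 1.

(2) Let $q=2^k$ and let $m\ge2$ be even. Take as levels the pairs $(w,v)$ with $w\in\{0,\dots,q-1\}$ and $v\in\mathbb Z_q$, and put
$$\mathcal F=\big\{\big((w,v_1),\dots,(w,v_m)\big):\ v_1+\dots+v_m=0\big\}. \tag{3}$$
Then $N=q^m$. Let $\beta_1=1$, let $\beta_2,\dots,\beta_{m-1}$ be odd integers between 0 and $q$, and let $\beta_m=-\sum_{j<m}\beta_j$, which is also odd. Code the level $(w,v)$ of factor $j$ by $w+q\beta_j^{-1}v\in\mathbb Z_{q^2}$. The resulting form is the subgroup
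$$H_\beta=\Big\{x\in\mathbb Z_{q^2}^m:\ x_1\equiv\dots\equiv x_m \!\!\pmod q,\quad \sum_j\beta_jx_j=0\Big\}.$$

Suppose that $H_{\beta'}=uH_\beta$. As $(1,\dots,1)\in H_\beta$, we have $u\in H_{\beta'}$, so the $u_j$ are congruent modulo $q$. Thus $u$ acts as a scalar on $q\mathbb Z_{q^2}^m$, and the two forms have the same intersection with this subgroup. So the equations $\beta\cdot y=0$ and $\beta'\cdot y=0$ have the same solutions in $\mathbb Z_q^m$. Since $\beta_1=\beta_1'=1$, we get $\beta=\beta'$.

Therefore $\nu(\mathcal F)\ge(q/2)^{m-2}$. Take $m=2k$. ∎

## 6 Recognition of regular fractions

The fraction is now given as an $N\times m$ array of symbols. *Polynomial time* means deterministic time $(Nm)^{O(1)}$, with an absolute exponent. We do not compute $\Gamma$. Instead, we construct a solvable subgroup that contains a conjugate of every translation group.

In Sections 6.1 and 6.2 we assume that $\nu(\mathcal F)\ge1$.

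### 6.1 Partitions of the runs

For partitions of $\mathcal F$, write $P\le P'$ if $P'$ refines $P$. Then $P\vee P'$ is the coarsest common refinement and $P\wedge P'$ is the finest common coarsening. Each factor is regarded as a partition. A *pseudofactor* is a partition obtained by merging levels of one factor.

Let $G$ be a translation group, with its action written $x\mapsto x+g$. Each $G$-invariant partition $P$ consists of the orbits of a unique subgroup $G_P$, and
$$G_{P\vee P'}=G_P\cap G_{P'},\qquad G_{P\wedge P'}=G_P+G_{P'}.$$
The $G$-invariant partitions therefore form a modular lattice.

**Definition 3.** Let $\mathcal P$ be a list of distinct pseudofactors that includes the factors and the one-block partition. A translation group is *adapted* to $\mathcal P$ if it leaves each member invariant. The list is *admissible* if every translation group has an adapted conjugate in $\Gamma$.

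An admissible list has at most $N$ members. Indeed, if $G$ is adapted and $P\in\mathcal P$, then $G/G_P$ is cyclic, so $G_P$ is the kernel of one of the $N$ characters of $G$.

For $D\in\mathcal P$, let $D^-$ be the join of the members strictly below $D$; the empty join is the one-block partition. Call $D$ *irreducible* if $D^-\ne D$. By induction, every member is a join of irreducible members.

Let $D$ be irreducible. A *cell* of $D$ is the set $\Delta$ of all the $D$-blocks inside one $D^-$-block. If $G$ is adapted, $G_{D^-}$ induces on $\Delta$ a sharply transitive cyclic group
$$Z(G,\Delta)\cong G_{D^-}/G_D .$$
Let $C_1,\dots,C_r$ be the members of $\mathcal P$ with $C_s\not\ge D$, in the order of the list, and put
$$V_0=D^-,\qquad V_s=V_{s-1}\vee C_s\quad(s=1,\dots,r).$$

### 6.2 Free and bound pseudofactors

Call $\mathcal P$ *closed* if it contains the meet of any two members and, for every irreducible $D$, all the partitions $D\wedge V_s$. In a closed list, each $D\wedge V_s$ equals $D^-$ or $D$, by the definition of $D^-$. We call $D$ *free* if $D\wedge V_r=D^-$, and *bound* otherwise.

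**Proposition 6.** Let $\mathcal P$ be closed and admissible, and let $D$ be irreducible.

1. If $D$ is bound, the groups $Z(G,\Delta)$ are the same for all adapted $G$. They can be computed from $\mathcal P$ in polynomial time.
2. If $D$ is free, let $\sigma$ be any permutation of the $D$-blocks that preserves each cell. Then $\sigma$ is induced by an element $\hat\sigma\in\Gamma$ which leaves every member of $\mathcal P$ invariant and fixes every block of each $C_s$.

*Proof.* Let $G$ be adapted.

(1) We use the classical parallelogram construction for nets; see Gumm (1983). Take the least $s$ with $D\le V_s$, so that $s\ge1$. Put $V=V_{s-1}$ and $W=D^-\vee C_s$. Then $D\le V\vee W$ and $D\wedge V=D^-$.

The partition $D\wedge C_s$ is a member strictly below $D$. So the modular law gives
$$D\wedge W=D^-\vee(D\wedge C_s)=D^-.$$
In terms of subgroups,
$$G_V+G_D=G_W+G_D=G_{D^-},\qquad G_V\cap G_W\subseteq G_D. \tag{4}$$

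Write $\sim_P$ for "in the same $P$-block", and list all quadruples of runs with
$$x\sim_V y,\qquad x'\sim_V y',\qquad x\sim_W x',\qquad y\sim_W y'.$$
This list does not involve $G$. Its members $(x,y,x',y')$ are exactly the quadruples
$$(x,\ x+v,\ x+w,\ x+v+w+e),\qquad v\in G_V,\ w\in G_W,\ e\in G_V\cap G_W.$$
Replace each run by its $D$-block. By (4), we obtain exactly the quadruples $(a,a+v,a+w,a+v+w)$, where $a$ is a $D$-block and $v,w\in G_{D^-}/G_D$.

Now fix the first two entries $a,b$ in a cell $\Delta$. The last two entries then run through the graph of the element of $Z(G,\Delta)$ that sends $a$ to $b$.

(2) Since $D$ is free, $G_{V_r}+G_D=G_{D^-}$. So for each $D$-block $a$ there is $g_a\in G_{V_r}$ with $a+g_a=\sigma(a)$. Put $\hat\sigma(x)=x+g_a$ for $x\in a$. This is a permutation of the runs which induces $\sigma$.

Let $C\in\mathcal P$. If $C\ge D$, each $C$-block is moved by a single element of $G$, and so goes to a $C$-block. Otherwise $C\le V_r$, so all the $g_a$ lie in $G_C$ and every $C$-block is fixed. The factors belong to $\mathcal P$, hence $\hat\sigma\in\Gamma$. ∎

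### 6.3 A solvable group containing all the classes

**Proposition 7.** For any fraction, one can in polynomial time either establish that $\nu(\mathcal F)=0$, or find generators of a solvable group $S\le\Gamma$ that contains a $\Gamma$-conjugate of every translation group.

*Proof.* Assume first that $\nu(\mathcal F)\ge1$.

*Step 1: making the cell sizes prime.* Start from the admissible list formed by the factors and the one-block partition. Repeat the following operations while one of them applies.

(a) If the list is not closed, append one of the missing partitions. It lies below a member, so it is a pseudofactor. It is invariant under every adapted group, so the list stays admissible.

(b) Suppose that the list is closed and that an irreducible $D$ has cells of composite size. Choose a prime $p$ dividing that size, and split every cell into $p$ equal parts. If $D$ is bound, use the orbits of the subgroup of index $p$ in the group given by Proposition 6(1). If $D$ is free, split arbitrarily. Merging the blocks in each part gives a pseudofactor $E$ with $D^-<E<D$. It is new, by the definition of $D^-$. Append it.

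We check that (b) preserves admissibility. Let $G$ be adapted to the old list. The subgroup of index $p$ in $G_{D^-}/G_D$ defines a $G$-invariant partition $E_G$, which also splits every cell into $p$ equal parts. If $D$ is bound, then $E_G=E$. If $D$ is free, choose a cell-preserving $\sigma$ that carries $E_G$ to $E$. By Proposition 6(2), $\hat\sigma G\hat\sigma^{-1}$ is adapted to the new list.

Each operation adds a member, so there are at most $N$ operations. We end with a closed admissible list in which all cells have prime size.

*Step 2: fixing a cyclic group on each cell.* Order the irreducible members $D_1,\dots,D_l$ by non-decreasing number of blocks, and let $p_i$ be the size of the cells of $D_i$. On every cell $\Delta$, fix a transitive cyclic group $Z_\Delta$. In the bound case take the group of Proposition 6(1), and in the free case take any.

We claim that every translation group has an adapted conjugate $G$ with
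$$Z(G,\Delta)=Z_\Delta\quad\text{for all cells }\Delta. \tag{5}$$
Suppose that this holds for the cells of $D_1,\dots,D_{i-1}$. If $D_i$ is bound, it also holds for $D_i$. If $D_i$ is free, choose $\sigma$ that conjugates $Z(G,\Delta)$ to $Z_\Delta$ on each of its cells, and conjugate $G$ by $\hat\sigma$. For $h<i$ we have $D_h\not\ge D_i$, so $\hat\sigma$ fixes all $D_h$-blocks and the earlier equalities persist. The claim follows by induction.

*Step 3: coordinates for the runs.* Let $M_i=D_1\vee\dots\vee D_i$, with $M_0$ the one-block partition. The factors separate the runs, so $M_l$ is the partition into single runs. Also $D_i^-\le M_{i-1}$, because $D_i^-$ is a join of irreducible members with fewer blocks than $D_i$.

Let $I=\{i:M_i\ne M_{i-1}\}$, and let $G$ be adapted and satisfy (5). For $i\in I$, the group $G_{M_{i-1}}$ lies in $G_{D_i^-}$ but not in $G_{D_i}$. As $p_i$ is prime, inclusion induces an isomorphism
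$$G_{M_{i-1}}/G_{M_i}\cong G_{D_i^-}/G_{D_i}.$$

Let $b$ be an $M_{i-1}$-block, and let $\Delta$ be the cell of $D_i$ whose union contains $b$. The map $a\mapsto a\cap b$ is then a bijection from $\Delta$ to the $M_i$-blocks inside $b$. It carries $Z_\Delta$ to the group induced there by $G_{M_{i-1}}$. Label these blocks by $\mathbb Z_{p_i}$ so that $Z_\Delta$ acts by translations. These labels are chosen without reference to $G$, and they identify $\mathcal F$ with $\prod_{i\in I}\mathbb Z_{p_i}$.

An element $g\in G$ commutes with $G_{M_{i-1}}$. The map it induces from the labels inside $b$ to the labels inside $b+g$ therefore normalizes the translations, and is affine. Hence $G$ lies in the group $U$ of all maps
$$y_i\mapsto u_i\,y_i+a_i\qquad(i\in I),$$
where $u_i\ne0$ and $a_i$ are arbitrary functions of the earlier coordinates. The group $U$ is an iterated wreath product of the affine groups of the fields $\mathbb Z_{p_i}$, so it is solvable. Two explicit generators for each block that splits are enough to generate it, which makes fewer than $2N$ in all.

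*Step 4: intersecting with $\Gamma$.* Colour each ordered pair of runs by the set of factors in which they agree. Then $S=U\cap\Gamma$ is the colour-preserving subgroup of $U$ acting on pairs. Appendix Item 5 computes it. By Steps 2 and 3, it contains a conjugate of every translation group.

Finally, for an arbitrary input we run the same steps. We stop and report $\nu(\mathcal F)=0$ in any of these cases:

- the list exceeds $N$ members;
- the cells of an irreducible member of a closed list have unequal sizes;
- the quadruples of Proposition 6(1) do not define a transitive cyclic group on each cell;
- a map $a\mapsto a\cap b$ of Step 3 is not a bijection.

We have shown that none of these occurs when $\nu(\mathcal F)\ge1$. If the procedure finishes, its output is a solvable subgroup of $\Gamma$ by construction. When $\nu(\mathcal F)=0$, nothing more is required of it. ∎

### 6.4 Listing the regular forms

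**Proposition 8.** From the list of runs of $\mathcal F$, one can compute in polynomial time the number $\nu(\mathcal F)$ and one regular coding for each equivalence class of regular forms. In particular, one can decide whether $\mathcal F$ has a regular coding.

*Proof.* Apply Proposition 7, and use the notation of Section 5 for the resulting group $S$. We construct lists $\mathcal R_i\subseteq\mathcal T_i$ of at most $N_i$ groups, meeting every $S_i$-class. Each group is stored by its $N_i$ elements. The list $\mathcal R_0$ consists of the trivial group.

Let $T\in\mathcal R_{i-1}$. Compute $Q$, and discard $T$ if $T^Q$ is not cyclic. Otherwise choose $g$, and compute $K$ and one element $z_0\in Y$ by Appendix Item 4. The element $z_0$ normalizes $K$. The group $J=\langle K,z_0\rangle$ is solvable, because it lies in the group induced by $S$ on $A_i$.

Compute a cycle base of $J$ by Appendix Item 6. Collect all the generators of its members that lie in $Y=z_0K$. Since $J/K$ is cyclic, $Y$ is invariant under conjugation by $J$. So each full cycle $z\in Y$ is $J$-conjugate to a collected cycle. As $J=K\langle z\rangle$, it is also $K$-conjugate to that cycle.

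Keep the good cycles. Goodness is tested by listing $G(z)$ and checking that it lies in $S_i$ and is transitive on $\mathcal F_i$. Then keep one cycle from each $K$-class. This can be done because exactly $n_i$ permutations conjugate one full cycle to another, and each can be tested for membership in $K$. Put the corresponding groups $G(z)$ in $\mathcal R_i$. By Proposition 4, $\mathcal R_i$ has the required properties.

The list $\mathcal R_m$ meets every $\Gamma$-class of translation groups. The proof of Proposition 1 turns its members into at most $N$ regular codings, and we translate each form into a subgroup of $L$. It remains to remove equivalent forms.

Let $H,H'$ be two of these subgroups, with projections $H_{[i]},H'_{[i]}$ on the first $i$ factors. Put
$$\Lambda_i=\{\lambda\in\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_i}:\ \lambda H_{[i]}\subseteq H'_{[i]}\}.$$
Deleting the last entry maps $\Lambda_i$ into $\Lambda_{i-1}$. Suppose that $\lambda,\lambda'\in\Lambda_i$ have the same image, and apply both to an element of $H_{[i]}$ with last entry 1. We get $(0,\dots,0,\lambda_i-\lambda_i')\in H'_{[i]}$. There are $N_i/N_{i-1}$ vectors of this shape in $H'_{[i]}$, so $\#\Lambda_i\le N_i$ by induction.

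The sets $\Lambda_i$ can thus be listed in turn, by trying the $n_i$ possible last entries. The forms are equivalent if and only if $\Lambda_m$ contains a vector of units. ∎

**Corollary 2.** If at least one of two fractions has a regular coding, their isomorphism, with the factors kept in place, can be decided in polynomial time.

*Proof.* They are isomorphic if and only if they share a class of regular forms. Compare the two lists by the last part of the proof above. ∎

*Remark.* For a fixed bound $n$ on the numbers of levels, exhaustive search is already polynomial. At most $\log_2N$ factors suffice to separate the runs of a regular fraction, and they have at most $N^{\log_2 n!}$ codings. Proposition 8 makes the exponent independent of $n$. We have not tried to optimize it.

## 7 Examples

**An $8^{4-2}$ fraction with two inequivalent forms.** For $q=8$, the permutation (1) exchanges level 2 with level 6, and level 3 with level 7. Consider the 64-run fraction
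$$X_3=X_1X_2^2,\qquad X_4=X_1^2X_2 .$$
Applying that permutation to factors 1 and 3 gives the regular fraction
$$X_3=X_1X_2^6,\qquad X_4=X_1^2X_2 .$$
Suppose that a vector of units $u$ carried the first to the second. The equations for $X_3$ would require $u_1\equiv3u_2\pmod4$, and those for $X_4$ would require $u_1\equiv u_2\pmod4$. So the forms are inequivalent.

Factors 1 and 2 are basic, so the strength hypothesis in Proposition 3(2) cannot be dropped. Unlike the pairs of Proposition 3(3), these two forms become equivalent when factors 1 and 3 are exchanged.

**A fraction defined over $\mathrm{GF}(4)$.** Take the 16 runs with $x_1+x_2+x_3=0$ in $\mathrm{GF}(4)$. The three factors and the one-block partition form a closed list, and each factor is bound. The quadruples of Proposition 6 give the Klein four-group, which is not cyclic. Hence no coding by fourth roots of unity makes this fraction regular.

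**Two fractions with four-level factors.** Take $q=2$ in Equation (3). For $m=4$, the fraction has the regular form
$$X_1^2=X_2^2=X_3^2=X_4^2,\qquad X_1X_2X_3X_4=1,$$
which is unique by Proposition 3(1).

The same formula with $m=3$ gives 8 runs and three distinct four-level factors. An abelian group of order 8 has at most two subgroups with quotient $\mathbb Z_4$, so $\nu=0$. Here all cells have size 2, and every check in Proposition 7 succeeds. The obstruction appears only in the lists of Proposition 8.

## 8 Appendix: Finite groups and structures

The following known facts are used above. Permutation groups are given by generators, and running times are deterministic and polynomial in the size of the input.

1. A transitive abelian permutation group is sharply transitive. The centralizer of a full cycle in the symmetric group is the group it generates. The normalizer of the translations of $\mathbb Z_n$ consists of the maps $x\mapsto ux+a$ with $u$ a unit.
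2. If $d$ divides $n$, every unit modulo $d$ lifts to a unit modulo $n$. Equivalently, a generator of a quotient of a finite cyclic group lifts to a generator.
3. Let $A$ and $A'$ be finite relational structures of the same type. If $\#\mathrm{Hom}(Y,A)=\#\mathrm{Hom}(Y,A')$ for every finite structure $Y$ of that type, then $A$ and $A'$ are isomorphic (Lovász, 1967).
4. Membership in a permutation group can be tested in polynomial time. The kernel of an induced action, and a preimage of a given element, can also be found in polynomial time (Seress, 2003, Section 3.1).
5. Given a solvable permutation group and a colouring of its domain, the subgroup that preserves every colour can be found in polynomial time (Luks, 1993, Section 6).
6. A *cycle base* of a permutation group contains one representative of each conjugacy class of subgroups generated by a full cycle. For a solvable group, it can be found in polynomial time (Evdokimov and Ponomarenko, 2004, Theorem 6.3). Muzychuk and Ponomarenko (2018, Theorem 1.1) proved this for all permutation groups.
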